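# WHICH DEPENDENCE AMONG MICROARRAYS CAN BE DETECTED ONCE THEIR ORDER IS LOST?

Claude

*Autonomous unpublished manuscript*

The $n$ columns of a data matrix arrive in no meaningful order, and the null hypothesis is that they are independent draws from a completely unknown distribution. We determine which patterns of dependence can be detected. For every class of dependence graphs closed under taking subgraphs, the number of disjoint correlated pairs needed has exact order $n^{1-1/u}$, where $u$ can be read off from the class. For strong correlations $u$ is set by the smallest graph that the class excludes, and for weak correlations by the smallest tree. Our tests are valid in finite samples for every distribution, and their $p$-values are the smallest possible up to a constant in the exponent. For correlations at the noise level we also bound the detection boundary, and find it exactly for blocks and for graphs of bounded degree.

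**1. Introduction.** Let $x_1,\dots,x_n$ be the columns of an $m\times n$ matrix $X$. Our null hypothesis is

$$H_0:\quad x_1,\dots,x_n\ \text{ are i.i.d. from some distribution } P, \tag{1.1}$$

with no restriction on $P$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every $P$. It is *order-free* if permuting the columns does not change its rejection probability. What can such a test detect?

The question comes from Efron (2009), where the columns are microarrays and the rows are genes. He offered two kinds of check on (1.1). His permutation tests need no model, but they need the order in which the arrays were run. His order-free statistics need normality, and even then their null distributions depend on the unknown row covariance.

Later work by Muralidharan (2010), Pan, Gao and Yang (2014), Hoff (2016) and Chen and Liu (2018) keeps a normal, elliptical or linear model. The closest predecessor of this paper is Hutter (2022), who tests (1.1) on shuffled data by counting exact ties. He shows that tests of that kind are powerless against continuous distributions.

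Large correlations between columns are not in themselves evidence against (1.1). If $P$ is a mixture of many tight clusters, some independent draws will share a cluster and look like replicates. But independent sampling cannot produce pairs and nothing more. If about $k$ columns have a partner, a column finds one with probability about $k/n$, and we expect some $n(k/n)^u$ connected groups of $u+1$ columns. Dependence shows itself when these larger groups are missing.

This argument gives the whole answer, once we know what shapes the groups are forced to take. As alternatives we use Efron's model and his effective sample size,

$$X\sim\mathcal N_{m,n}(0,\Sigma\otimes\Delta),\qquad \tilde m=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2, \tag{1.2}$$

where $\Delta$ is a correlation matrix. The *dependence graph* joins $j\ne l$ when $\Delta_{jl}\neq0$. Fix any class of graphs closed under taking subgraphs, such as small blocks, bands in an unknown order, hubs, or planar graphs. Our main result is that dependence from this class, with $k=o(n)$ disjoint correlated pairs, can be uniformly detected if and only if

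$$k/n^{1-1/u}\to\infty. \tag{1.3}$$

For strong correlations, $u+1$ is the size of the smallest graph the class excludes. For weak correlations it is the size of the smallest excluded *tree*. If every forest is allowed, weak dependence can be undetectable however accurately the correlations are measured.

Section 2 constructs the tests and Section 3 proves the classification. Sections 4 and 5 treat correlations too small to be seen individually. Section 6 collects some remarks, one of them on the pair of arrays in Efron's Figure 1. Throughout, $c$ and $C$ are positive constants that may change from line to line.

**2. Coincidences that independent columns cannot avoid.** This section makes no use of normality. Let $S(x,y)$ be a measurable symmetric similarity, and let $G_\tau$ be the graph joining $j\neq l$ when $S(x_j,x_l)>\tau$. Write $\operatorname{mat}(G)$ for the largest number of disjoint edges in $G$. A graph is *$F$-free* if it has no subgraph, induced or not, isomorphic to $F$.

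For a forest $F$, define

$$k_F=\max\{\operatorname{mat}(G_\tau):G_\tau\text{ is }F\text{-free}\}. \tag{2.1}$$

In words, we add edges in decreasing order of similarity, stop just before $F$ appears, and count the disjoint pairs collected.

Our second statistic uses the absolute correlation $S(x,y)=|x'y|/(\|x\|\|y\|)$, taken as 0 if either vector vanishes. For any graph $H$ and a fixed $\tau\in(0,1)$, define

$$k_{H,\tau}=\operatorname{mat}(G_\tau)\cdot 1\{G_{\tau^2/2}\text{ is }H\text{-free}\}. \tag{2.2}$$

THEOREM 1. *Let the largest component of $F$, or of $H$, have $u+1\ge2$ vertices, and let $\hat k$ be $k_F$ or $k_{H,\tau}$. Under (1.1), for all $m$, $n$, $P$ and $k\ge1$,*

$$\Pr\{\hat k\ge k\}\le C\exp(-ck^u/n^{u-1}). \tag{2.3}$$

*The constants depend only on $F$, or on $H$ and $\tau$.*

Thus $C\exp(-c\hat k^u/n^{u-1})$ is a valid order-free $p$-value. The difficulty in the proof is that $P$ may have hubs and dense clusters, so a large expected number of copies of $F$ need not produce even one. We get around this by extracting a subgraph with bounded expected degrees.

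PROOF. We use an inequality of McDiarmid and Reed (2006). Let $Z\geq0$ be a function of independent variables, and let $Z_{(j)}$ be a function omitting the $j$th. If $0\le Z-Z_{(j)}\le1$ and $\sum_j(Z-Z_{(j)})\le aZ$, then

$$\Pr\{Z\ge EZ+y\}\le e^{-y^2/(2aEZ+2ay)},\qquad \Pr\{Z\le EZ-y\}\le e^{-y^2/(2aEZ+2y/3)}. \tag{2.4}$$

This applies with $a=v$ when $Z$ is the largest number of vertex-disjoint copies of a $v$-vertex graph and $Z_{(j)}$ is that number after deleting column $j$. Indeed, only the $vZ$ columns in a fixed optimal packing can matter. By increasing $C$, we may suppose that $n$ is large.

*Step 1: A subgraph with small degrees.* Let $G$ be the graph formed by any measurable symmetric relation between columns, and put $\mu=2E\operatorname{mat}(G)/n\le1$. Choose a maximum matching $M$ of $G$ uniformly at random, and set

$$\kappa(x,y)=\Pr\bigl\{\{1,2\}\in M\mid x_1=x,\ x_2=y\bigr\}.$$

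This function is symmetric and vanishes unless $x$ and $y$ are related. By exchangeability,

$$d(x):=(n-1)\int\kappa(x,y)P(dy)=\Pr\{1\text{ is matched}\mid x_1=x\}\le1,\qquad \int d\,dP=\mu. \tag{2.5}$$

Given the columns, form $G'\subset G$ by keeping each pair $\{j,l\}$ independently with probability $\kappa(x_j,x_l)$.

*Step 2: Disjoint copies.* Let $T$ be a tree on $v$ vertices. Let $Y$ count the labelled copies of $T$ in $G'$, possibly subject to a further condition on their $v$ columns. Let $O$ count the ordered pairs of such copies that share a vertex, including identical pairs.

Given the first copy in a pair, there are at most $(v+1)^v$ ways to specify which vertices of the second lie in the first, and where. Place the remaining vertices one at a time, each next to a vertex already placed. By (2.5), each placement multiplies the expected count by at most 1. Hence $EO\le(v+1)^vEY$.

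Turán's theorem gives at least $Y^2/O$ disjoint copies. By Cauchy–Schwarz, their expected number is at least

$$(EY)^2/EO\ge EY/(v+1)^v. \tag{2.6}$$

*Step 3: Forests.* For any tree $T$ with $e$ edges, Sidorenko (1993) proved that

$$\int\prod_{\{i,j\}\in T}\kappa(y_i,y_j)\,dP^{e+1}\ge\Bigl(\int\kappa\,dP^2\Bigr)^e.$$

So $EY\ge cn\mu^e\ge cn\mu^u$ for each component $T$ of $F$. Let $F$ have $f$ vertices. By (2.6) and (2.4), $G$ contains $f$ disjoint copies of each component, except with probability $Ce^{-cn\mu^u}$. In that case $F$ can be assembled greedily. Therefore

$$\Pr\{G\text{ is }F\text{-free}\}\le Ce^{-cn\mu^u}. \tag{2.7}$$

We may assume $k\le n/2$. Put $\tau_0=\inf\{\tau:E\operatorname{mat}(G_\tau)\le k/2\}$, and let $G$ join the pairs with $S\ge\tau_0$. Taking monotone limits shows that

$$E\operatorname{mat}(G_{\tau_0})\le k/2\le E\operatorname{mat}(G).$$

If $k_F\ge k$, then either $\operatorname{mat}(G_{\tau_0})\ge k$ or $G$ is $F$-free. The first event has probability at most $e^{-k/16}$ by (2.4). The second is covered by (2.7) with $\mu\ge k/n$. This proves (2.3) for $k_F$.

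*Step 4: Cliques.* Now take $G=G_\tau$. Suppose the unit vectors $y_1,\dots,y_L$ satisfy $S(x,y_i)>\tau$, while $S(y_i,y_j)\le\tau^2/2$ for $i\neq j$. After changing signs so that every $x'y_i$ is positive,

$$L^2\tau^2<\Bigl\|\sum_i y_i\Bigr\|^2\le L+L^2\tau^2/2,$$

so $L<2/\tau^2$. By Ramsey's theorem there is therefore an $R=R(u,\tau)$ such that any $R$ neighbors of $x$ include $u$ with all mutual similarities above $\tau^2/2$. It follows that $u$ independent draws from the distribution proportional to $\kappa(x,y)P(dy)$ have this property with probability at least $p_0=1/\binom Ru$.

Let $Y$ count the stars in $G'$ with $u$ leaves that have the property. By Jensen's inequality,

$$EY\ge cp_0\,n\int d^u\,dP\ge cp_0\,n\mu^u. \tag{2.8}$$

Each such star spans a clique on $u+1$ vertices in $G_{\tau^2/2}$, and a bounded number of disjoint cliques contain $H$. So (2.6) and (2.4) bound the probability that $G_{\tau^2/2}$ is $H$-free by $Ce^{-cn\mu^u}$. This proves (2.3) if $\mu\ge k/n$. Otherwise $\Pr\{\operatorname{mat}(G_\tau)\ge k\}\le e^{-k/16}$. $\square$

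**3. The detectable patterns.** Let $\mathcal F$ be a class of finite graphs that is closed under isomorphism and subgraphs, and contains every graph of maximum degree at most 1. Closure under subgraphs is natural here, since a very small correlation cannot be told from zero. Define two indices:

- $s$ is the least integer such that some *graph* outside $\mathcal F$ has all its components of at most $s+1$ vertices.
- $t$ is the least integer such that some *forest* outside $\mathcal F$ has all its components of at most $t+1$ vertices.

An index is infinite if there is no such graph. Always $2\le s\le t$.

TABLE 1. *Indices of some dependence patterns*

| Dependence allowed | $s$ | $t$ |
|---|---|---|
| Disjoint pairs | 2 | 2 |
| Blocks of at most $b$ columns | $b$ | $b$ |
| At most $D$ partners per column | $D+1$ | $D+1$ |
| Adjacent columns in an unknown order | 2 | 3 |
| Hubs with satellites (disjoint stars) | 2 | 3 |
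| Forests | 2 | $\infty$ |
| Planar graphs | 4 | $\infty$ |

Let $\mathcal A(\mathcal F,k,\rho)$ be the set of correlation matrices $\Delta$ whose dependence graph is in $\mathcal F$ and which have $k$ disjoint pairs with $|\Delta_{jl}|\ge\rho$.

THEOREM 2. *Let $k\to\infty$ and $k=o(n)$. Consider either*

- *the strong case: $\rho\in(0,1]$ is fixed, and $u=s$; or*
- *the weak case: $\rho^2k\log^2n\to0$, and $u=t$.*

*Put $\Lambda=k^u/n^{u-1}$, with $\Lambda=0$ if $u=\infty$. The constants below depend only on $\mathcal F$ and, in the strong case, on $\rho$.*

(a) *If $u<\infty$, there is an order-free $p$-value, valid under (1.1) for every $n$, which is at most $Ce^{-c\Lambda}$ with probability tending to 1. This holds uniformly over $\Delta\in\mathcal A(\mathcal F,k,\rho)$, for any sequence of $\Sigma$ with $\rho\sqrt{\tilde m}/\log n\to\infty$.*

(b) *For any $m$ and $\Sigma$, every test of level $\alpha=\alpha_n$ satisfies*

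$$\inf_{\Delta\in\mathcal A(\mathcal F,k,\rho)}\Pr\nolimits_{\Sigma,\Delta}\{\text{reject}\}\le(1+o(1))\,\alpha\,e^{C\Lambda}. \tag{3.1}$$

So both error probabilities can tend to zero exactly when (1.3) holds, and the exponent in (a) is best possible up to a constant. Part (b) allows the test to know $\Sigma$ and to use the order, which is no help because $\mathcal A$ is closed under permutations.

For example, planar dependence is detectable from $k\gg n^{3/4}$ strong pairs, but no number $k=o(n)$ of weak pairs is enough.

PROOF. (a) In the eigenbasis of $\Sigma$, the product $x_j'x_l$ is a weighted sum of independent subexponential variables. Bernstein's inequality and $\|\Sigma\|^2\le\operatorname{tr}\Sigma^2$ give, with probability tending to 1,

$$\max_{j,l}\bigl|x_j'x_l/\operatorname{tr}\Sigma-\Delta_{jl}\bigr|\le C\log n/\sqrt{\tilde m}=o(\rho). \tag{3.2}$$

Take $S$ to be the absolute correlation. Then $G_{\rho/2}$ has $k$ disjoint edges and lies inside the dependence graph. In the strong case $G_{\rho^2/8}$ lies inside it too. Apply Theorem 1 to $k_F$ or $k_{H,\rho/2}$, where $F$ or $H$ is the excluded graph in the definition of $u$.

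(b) A test of level $\alpha$ keeps that level under any mixture of i.i.d. laws. We construct mixtures that put substantial weight on the alternative.

*The strong case.* Assign each column independently and uniformly to one of $N=\lfloor n^2/(5k)\rfloor$ batches. If column $j$ goes to batch $I_j$, put

$$x_j=\sqrt\rho\,c_{I_j}+\sqrt{1-\rho}\,e_j, \tag{3.3}$$

with all the $c_i$ and $e_j$ independent $\mathcal N(0,\Sigma)$. Given the $c_i$, the columns are i.i.d. Given the $I_j$ instead, they follow (1.2), with correlation $\rho$ within batches. Call the resulting dependence graph $g$, and put $\varepsilon=1/N$.

*The weak case.* Put $\varepsilon=5k/n^2$ and $N=\lceil n^2\log n\rceil$. Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probability $\varepsilon$. Generate $N$ columns from (1.2), with column covariance $I+\rho A$ if this is positive semidefinite and $I$ otherwise. Let $P$ be their empirical distribution.

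As in Diaconis and Freedman (1980), $n$ draws from $P$ have distinct indices with probability at least $1-1/\log n$. Condition on this, and on the graph $g$ that they induce. Suppose $g$ has at most $10k$ edges, so that $\|g\|\le\sqrt{20k}$.

Write $A=g+A^0$. Then $EA^0\succeq-(n+1)\varepsilon I$. The matrix Bernstein inequality [Tropp (2012)] gives

$$\|A^0-EA^0\|\le C\bigl(\sqrt{N\varepsilon\log N}+\log N\bigr)=o(1/\rho) \tag{3.4}$$

with probability tending to 1. So $I+\rho A\succeq0$ with conditional probability $1-o(1)$, uniformly in $g$. When this happens the sample follows (1.2) with $\Delta=I+\rho g$.

*The weight on the alternative.* In both cases $\varepsilon\sim5k/n^2$ and $n\varepsilon\to0$. A given tree with $e$ edges lies in $g$ with probability $\varepsilon^e$, and events concerning disjoint vertex sets are independent.

The expected numbers of edges and of two-edge paths are $(2.5+o(1))k$ and $o(k)$, so $E\operatorname{mat}(g)\ge2k$. Apply (2.4) to the batch labels or to the edge indicators. This gives $\operatorname{mat}(g)\ge k$ except with probability $e^{-ck}$. In the weak case Chernoff's bound also gives at most $10k$ edges, except with probability $e^{-ck}$.

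Suppose $u<\infty$. Call a vertex set *bad* if it has $u+1$ members and is connected in $g$. In the weak case, also call it bad if it has at most $u$ members and a cycle passes through all of them. The probabilities of being bad sum to at most $C\Lambda+o(1)$. Over the sets containing a given vertex they sum to $o(1)$.

The Lovász local lemma [Alon and Spencer (2016), Lemma 5.1.1], with weights equal to twice these probabilities, shows that no set is bad with probability at least $e^{-C\Lambda-o(1)}$. On that event $g\in\mathcal F$, by the definition of $u$. If $u=\infty$, then either $\mathcal F$ contains every graph, or we are in the weak case and $g$ is a forest with probability tending to 1.

Since $\Lambda=o(k)$, the terms $e^{-ck}$ are negligible. Our null mixture therefore dominates $(1-o(1))e^{-C\Lambda}$ times a mixture of alternatives, which proves (3.1). $\square$

**4. Correlations at the noise level.** Theorem 2(a) assumes that each correlation can be seen individually. We now ask how much smaller they can be. Suppose $m\ge n$ and $\log m=n^{o(1)}$, and consider the alternatives

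$$\Sigma_{ii}=1,\qquad \operatorname{tr}\Sigma^2\ge n\|\Sigma\|^2,\qquad \Delta\in\mathcal A\Bigl(\mathcal F,\lceil n^\gamma\rceil,\sqrt{2r\log n/\tilde m}\Bigr). \tag{4.1}$$

THEOREM 3. *Let $t<\infty$ and $1-1/t<\gamma<1$, with $\gamma<7/8$ if $t=2$. Fix $\alpha\in(0,1)$, and define*

$$r_*=\Bigl(\sqrt{1+1/t}-\sqrt{\gamma-1+1/t}\Bigr)^2,\qquad r^*=\Bigl(\sqrt2-\sqrt{\gamma-1+1/t}\Bigr)^2. \tag{4.2}$$

(a) *If $r<r_*$, every test of level $\alpha$ has minimum power at most $\alpha+o(1)$ over (4.1), even when $\Sigma=I$.*

(b) *If $r>r^*$, the test based on (2.1), with $S(x,y)=|x'y|$, has power tending to 1 uniformly over (4.1).*

(c) *If $\mathcal F$ excludes the star with $t$ edges, there is an order-free test of level $\alpha$ whose power tends to 1 uniformly for every $r>r_*$.*

Thus $r_*$ is the exact boundary for the first four rows of Table 1. It equals the sparse-mixture boundary of Ingster (1997) and Donoho and Jin (2004) for $n^{1+1/t}$ observations, each nonnull with probability $n^{\gamma-2}$. In effect, ignorance of $P$ reduces the number of pairs from $n^2$ to $n^{1+1/t}$.

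We prove (a) here, and (b) and (c) in Section 5. The closest calculations are those of Wee and Mao (2025) and Addario-Berry et al. (2026), who compare a planted matching or spanning tree with an Erdős–Rényi graph. We need a planted graph that agrees exactly with independent edges on all small patterns. The next lemma adapts the extremal measure of Shearer (1985), using a standard induction for polymer models [see Scott and Sokal (2005)].

Call an edge set *small* if each of its components has fewer than $t$ edges.

LEMMA. *Given a graph on $n$ vertices and $\varepsilon\le1/(6tn)$, there is a random subset $B$ of its edges such that, for every set $J$ of its edges,*

$$\Pr\{J\subset B\}=\varepsilon^{|J|}\,1\{J\text{ is small}\}. \tag{4.3}$$

PROOF. By inclusion–exclusion it suffices to show, for each small $J$, that $\sum_T(-\varepsilon)^{|T|}\ge0$. The sum runs over edge sets $T$ disjoint from $J$ with $J\cup T$ small.

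Call the components of $J$, including isolated vertices, *pieces*. For a union $U$ of pieces, let $Z(U)$ be the same sum restricted to $T$ inside $U$. We show by induction on the number of pieces that $Z(U)\ge Z(U\setminus K)/2>0$ for every piece $K\subset U$.

Sort the terms by the component $\Gamma$ of $J\cup T$ that contains $K$. A component using $j$ edges of $T$ contributes $(-\varepsilon)^jZ(U\setminus\Gamma)$. It absorbs at most $j$ other pieces, so $0<Z(U\setminus\Gamma)\le2^jZ(U\setminus K)$. It has at most $t$ vertices, so adding its edges one at a time leaves at most $(tn)^j$ choices. Hence

$$Z(U)/Z(U\setminus K)\ge1-\sum_{j\ge1}(2tn\varepsilon)^j\ge1/2.\qquad\square$$

PROOF OF THEOREM 3(a). Put $q=1+1/t$ and $\Sigma=I$. Our range of $\gamma$ ensures $q/4<r_*<q$. Raising $r$ only shrinks the alternative, so we may assume $r>q/4$. Choose $\gamma'\in(\gamma,1)$ close enough to $\gamma$ that

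$$\xi:=2-\gamma'+(\sqrt q-\sqrt r)^2>q. \tag{4.4}$$

Let $\varepsilon=n^{\gamma'-2}$ and $\rho=\sqrt{2r\log n/m}$.

Independently call each column *left* with probability $1/\log n$, and otherwise *right*. With probability tending to 1 there are $n_1\sim n/\log n$ left columns. Given a bipartite graph between the two sides, with 0–1 matrix $B$, let $\Delta_B$ have entries $\rho$ on its edges.

We compare two priors for $B$. Under $\pi_0$ the edges are independent with probability $\varepsilon$, and under $\pi_1$ they follow (4.3). Under either prior, with probability tending to 1, there are at most $n^{\gamma'}$ edges and all degrees are at most $\log n$.

*Step 1: $\pi_1$ is an alternative.* By (4.3), the edge count has mean of order $n^{\gamma'}/\log n$ and variance at most its mean. The expected number of cycles tends to 0. So with probability tending to 1, $B$ is a forest with components of at most $t$ vertices and at least $\lceil n^\gamma\rceil$ disjoint edges. Then $\Delta_B$ satisfies (4.1).

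*Step 2: $\pi_0$ is nearly a null.* Suppose $\Delta_1$ and $\Delta_2$ have eigenvalues in $[1/2,2]$. Pinsker's inequality bounds the total variation distance between the corresponding laws (1.2) by

$$C\sqrt m\,\|\Delta_1-\Delta_2\|_F. \tag{4.5}$$

Repeat the weak-case construction of Section 3, with a bipartite graph $A$ drawn as in $\pi_0$ and column covariance $I+\rho(A-\bar A)$. Here $\bar A$ is the mean of $A$ given the sides. This matrix is positive semidefinite with probability tending to 1, as in (3.4).

Removing $\bar A$ from the covariance of the $n$ sampled columns costs $O(\sqrt m\,\rho\,n\varepsilon)=o(1)$ in (4.5). So the $\pi_0$ mixture is within $o(1)$ of a mixture of i.i.d. laws.

*Step 3: Reduction to independent noise.* Condition on the sides. Consider the model in which the left columns $X_L$ are standard normal, and the right columns are $\rho X_LB$ plus standard normal noise. Its column covariance differs from $\Delta_B$ only by the block $\rho^2B'B$. The cost in (4.5) is $O(\log^2n\,\sqrt{n^{\gamma'}/m})=o(1)$.

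With probability tending to 1, $\|X_L\|^2\le\bar m:=(\sqrt m+2\sqrt{n_1})^2\sim m$. Put $\theta=\rho\sqrt{\bar m}$ and

$$Y=\theta B+W,$$

where $W$ has independent standard normal entries. Given $Y$ and such an $X_L$, the right columns can be generated as

$$X_LY/\sqrt{\bar m}+(I-X_LX_L'/\bar m)^{1/2}\widetilde W,$$

with fresh noise $\widetilde W$. It therefore suffices to show that the two laws of $Y$ merge in total variation.

*Step 4: The chi-squared distance.* Let $f_0$ and $f_1$ be the $\mathcal N(0,1)$ and $\mathcal N(\theta,1)$ densities, and put

$$f=(1-\varepsilon)f_0+\varepsilon f_1,\qquad \psi=(f_1-f_0)/f,\qquad h=\varepsilon^2\int\psi^2f.$$

Under $\pi_0$ the entries $Y_e$ are i.i.d. with density $f$, and $E\psi(Y_e)=0$. Since $f_b/f=1+(b-\varepsilon)\psi$ for $b=0,1$, (4.3) gives the likelihood ratio

$$\sum_J\varepsilon^{|J|}a(J)\prod_{e\in J}\psi(Y_e),\qquad a(J)=\sum_{T\subset J}(-1)^{|J\setminus T|}1\{T\text{ is small}\}.$$

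The terms are orthogonal. The coefficient $a(J)$ factors over the components of $J$, vanishes if any component has fewer than $t$ edges, and is at most $2^{|J|}$ in absolute value.

There are at most $n(4n)^j$ connected sets of $j$ edges. To see this, explore from a root, recording how many new edges leave each vertex and where they end. Hence

$$1+\chi^2=\sum_Ja(J)^2h^{|J|}\le\exp\Bigl\{n\sum_{j\ge t}(16nh)^j\Bigr\}, \tag{4.6}$$

and $\chi^2\to0$ provided $n^qh\to0$.

Split the integral defining $h$ at $z=\sqrt{2q\log n}$, which lies between $\theta$ and $2\theta$. Use $f\ge\varepsilon f_1$ above $z$ and $f\ge f_0/2$ everywhere. This gives

$$h\le2\varepsilon^2+\varepsilon\,\Phi(\theta-z)+2\varepsilon^2e^{\theta^2}\Phi(z-2\theta)\le 2n^{-2}+n^{-\xi+o(1)}+n^{q-2\xi+o(1)}.$$

By (4.4), this is $o(n^{-q})$. $\square$

**5. Tests that tolerate noise.** Assume (4.1), and put $v^2=\operatorname{tr}\Sigma^2$. Call a column $x$ *typical* if $x'x/\operatorname{tr}\Sigma$ and $x'\Sigma x/v^2$ are both within $n^{-1/4}$ of 1. By Bernstein's inequality, all columns are typical with probability tending to 1.

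For fixed $q>1$, take $\tau=(1+o(1))v\sqrt{2q\log n}$. Call a pair *linked* if $|x_j'x_l|>\tau$. A link is *false* if $\Delta_{jl}=0$ and *true* otherwise. Call a pair *large* if $|\Delta_{jl}|>1/\log n$.

Given $x_j$, the product $x_j'x_l$ is normal with mean $\Delta_{jl}x_j'x_j$ and variance $(1-\Delta_{jl}^2)x_j'\Sigma x_j$. Since $\operatorname{tr}\Sigma=v\sqrt{\tilde m}\ge v\sqrt n$, normal tail bounds give two facts.

(i) A pair with $|\Delta_{jl}|\ge\sqrt{2r\log n/\tilde m}$ is linked with probability at least $n^{-(\sqrt q-\sqrt r)_+^2-o(1)}$. A large pair is linked with probability tending to 1.

(ii) Take a fixed number $p$ of columns uncorrelated with $x_j$, with no large pair among them. Given a typical $x_j$, they are all linked to it with probability at most $n^{-qp+o(1)}$.

For (ii), apply the tail bound to each of the $2^p$ signed sums of the products.

PROOF OF THEOREM 3(b). Choose $q>2$ with $\gamma-(\sqrt q-\sqrt r)_+^2>1-1/t$. By (ii), with probability tending to 1 there are no false links, so $G_\tau$ is $F$-free.

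If $F$ has $f$ vertices, any graph of minimum degree at least $f$ contains it. So the dependence graph has at most $2fk$ edges among the columns of the $k=\lceil n^\gamma\rceil$ correlated pairs. By Turán's theorem, at least $k/(4f+1)$ of these pairs have no edges between them, and are therefore independent. By (i) and Chebyshev's inequality, $k_F/n^{1-1/t}\to\infty$ in probability. $\square$

To reach $r_*$ we must lower $\tau$ until false links are common. These can complete the missing stars, so we compare the counts of stars of successive sizes. Hutter's (2022) log-curvature test makes a similar comparison for exact ties.

Split the columns at random into $t+1$ equal groups, discarding any remainder. The columns in group 0 are *references*. A column from another group *hits* the references it is linked to, unless there are more than $L=\lceil\log n\rceil$ of them, in which case it hits none. Let $K_j$ be the number of references hit by each of the groups $1,\dots,j$.

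Let $\mathcal T$ be the set of thresholds $e^{i/\log n}$, $i$ an integer, that lie in $[1,m^2]$. Put $z^2=Lt^2|\mathcal T|/\alpha$, so that $z=n^{o(1)}$. The test rejects if, for some $\tau\in\mathcal T$ and some $1\le j<t$,

$$\bigl(\sqrt{K_j}-z\bigr)_+^2>\bigl(\sqrt{K_{j-1}}+z\bigr)\bigl(\sqrt{K_{j+1}}+z\bigr). \tag{5.1}$$

PROOF OF THEOREM 3(c). *Level.* Under (1.1), condition on the split and the references. The groups hit reference $i$ independently, with a common probability $p_i$. So $EK_j=\sum_ip_i^j$, and by Cauchy–Schwarz

$$(EK_j)^2\le EK_{j-1}\,EK_{j+1}.$$

Deleting a nonreference column lowers $K_j$ by at most $L$, and these decreases sum to at most $jK_j$. The Efron–Stein inequality gives $\operatorname{var}K_j\le Lt\,EK_j$. By Chebyshev's inequality, with probability at least $1-\alpha$ we have $|\sqrt{K_j}-\sqrt{EK_j}|\le z$ for every $j$ and $\tau$. Then (5.1) fails.

*Power.* Take $q=1+1/t$ and a corresponding $\tau\in\mathcal T$. Distances refer to the dependence graph, whose degrees are now less than $t$. Let $\mathcal E$ be the event that all columns are typical, no two columns at distance 2 are linked, and no column has more than $L$ links.

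There are $O(n)$ pairs at distance 2. For any fixed $p$ and large $n$, a column with more than $L$ links has false links to $p$ mutually uncorrelated columns. Since $q>1$, (ii) gives $\Pr(\mathcal E)\to1$. On $\mathcal E$, every link from another group to a reference is a hit.

Let $B_j$ count the references with a true link into each of the groups $1,\dots,j$. Put $b_j=EB_j$, averaging over the split as well. Then $b_t=0$. Since $r>r_*$, (i) gives $b_1\ge n^{1-1/t+\delta}$ for some fixed $\delta\in(0,1)$.

The indicators in $B_j$ for columns at distance 4 or more involve independent data. The joint probabilities of their group labels exceed the product probabilities by a factor of at most $1+O(1/n)$. Hence $\operatorname{var}B_j\le Cb_j$.

Put $\eta=\delta/(2t^2)$ and

$$w_j=n\lambda^jn^{-\eta j^2},$$

where $\lambda$ is the smallest number for which $b_j\le w_j$ for all $1\le j<t$. Then $\lambda\ge n^{-1/t+\delta}$, and so $w_j\ge n^{\delta/2}$ for $0\le j\le t$.

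Let $N_l$ be the number of stars with $l$ leaves formed by large pairs, with $N_0=n$. By (i), the center of such a star is counted in $B_l$ with probability bounded away from 0. Each center has boundedly many stars, so $N_l\le Cb_l\le Cn\lambda^l$ and

$$n^{-q}N_l\le Cn^{-\delta}\lambda^{l+1}. \tag{5.2}$$

We claim that

$$E(K_j1_{\mathcal E})=O(w_j),\qquad 0\le j\le t. \tag{5.3}$$

For a reference counted in $K_j$, choose one hitting column from each of the $j$ groups. Say $i$ of these links are true. On $\mathcal E$ the other $j-i$ columns are at distance 3 or more, so they are independent of the reference and its neighbors.

Among those $j-i$ columns take a maximal set containing no large pair. Its members are the centers of stars of large pairs that partition the $j-i$ columns. Applying (ii) to the centers gives

$$E(K_j1_{\mathcal E})\le b_j+n^{o(1)}\sum_{i<j}b_i\sum\prod_a\bigl(n^{-q}N_{l_a}\bigr),$$

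where the inner sum is over lists $(l_a)$ with $\sum_a(l_a+1)=j-i$. By (5.2), the second term is at most $n^{1-\delta+o(1)}\lambda^j\le w_j$. This proves (5.3).

Finally, choose $1\le j<t$ with $b_j=w_j$. With probability tending to 1 we have $K_j\ge B_j\ge w_j/2$, so the left side of (5.1) is at least $w_j/3$. By (5.3), the right side is $O_p(\sqrt{w_{j-1}w_{j+1}})=O_p(n^{-\eta}w_j)$. The test therefore rejects with probability tending to 1. $\square$

**6. Remarks.**

REMARK 6.1 (A single pair). Efron found correlation 0.805 between two of his arrays, significant by a modest margin under normal theory. Without a model or an ordering, one pair is never enough. For all $n$, $m$, $\Sigma$ and $\rho\in[0,1]$, an order-free test of level $\alpha$ has power at most $e\alpha$ against a single pair with correlation $\rho$.

To see this, use (3.3) with $N=\binom n2$ batches. Exactly one pair shares a batch with probability

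$$\prod_{i=1}^{n-2}(1-i/N)\ge\exp\Bigl\{-\binom{n-1}2\Big/(N-n+2)\Bigr\}\ge e^{-1}.$$

REMARK 6.2 (Between strong and weak). Suppose $\mathcal F$ excludes the triangle, $\rho\log n\to0$ and $\rho^2\sqrt{\tilde m}/\log n\to\infty$. Then the threshold for $k$ is

$$\min\{n^{1-1/t},\ \sqrt n/\rho\},$$

up to a factor $\log n$.

For the upper bound, return to Step 4 of Theorem 1. After the sign changes, two independent neighbors of $x$ have mean correlation at least $\tau^2$. So for $u=2$ we may take $p_0=\tau^2/2$ in (2.8), and the exponent in (2.3) becomes $c\tau^2k^2/n$. Use this test with $\tau=\rho/2$, along with the forest test.

For the lower bound, use the weak-case construction with $N$ reduced to $\lceil(\varepsilon\rho^2\log^2n)^{-1}\rceil$ if that is smaller. Bound (3.4) still holds. Repeated draws may now occur, but the expected number joined to a third column is $O(k^2\rho^2\log^2n/n)$. When this tends to 0, the repeats form isolated edges. If also $k=o(n^{1-1/t})$, the dependence graph is in $\mathcal F$ with probability tending to 1.

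REMARK 6.3 (Calibration by the birthday problem). The constants in (2.3) are computable but too crude for small studies. When $F$ is a star with $D+1$ edges there is a simple substitute. Set aside $R$ random references, and let every other column pick its most similar reference. Read the picks in decreasing order of similarity, breaking ties at random.

Given the references and the columns ranked below $\ell$, the first $\ell$ picks, taken without their order, form a multinomial sample. The chance that no reference is picked more than $D$ times is largest for equal cell probabilities [Rinott (1973)]. So the wait for a $(D+1)$-fold repeat is stochastically at most the birthday waiting time with $R$ days, whatever $P$ is.

REMARK 6.4 (Normality and standardization). Theorem 2(a) uses normality only through (3.2), and the forest test applies on any sample space. Standardizing each column separately preserves (1.1). Standardizing the rows does not, unless the row means and scales come from held-out columns. Like Efron's normal theory, our power calculations take the means to be zero.

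REMARK 6.5 (What remains open). For general $\mathcal F$ we have not determined the threshold for correlations between the strong and weak cases, or for $k$ of order $n$ when $u=\infty$. At the noise level, the exact boundary between $r_*$ and $r^*$ is not determined for classes that allow the star with $t$ edges. Theorem 3 also omits the case $t=2$, $\gamma\ge7/8$.
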